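# On the distances that survive average pooling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Averaging a non-linear response over a group of transformations is the usual way to make a representation invariant, both in convolutional networks and in models of the visual cortex. With enough templates such a representation separates orbits, but for continuous groups it was not known how far apart it keeps them. For a compact group of orthogonal transformations, we show that finitely many pooled histograms can be bi-Lipschitz for the orbit distance if and only if the action is a product of actions whose non-principal orbits are finite. For connected groups, this leaves only linear coordinates, norms and phase retrieval. For every compact group, $2c$ generic templates give a lower Hölder bound in the $p$-Wasserstein distance with exponent $1+k/(2p)$, where $c$ is the dimension of the orbit space and $k$ is the largest dimension of a non-principal orbit. This exponent is exact whenever $p\ge k/2$. Finitely many Lipschitz non-linearities achieve any exponent above $1+k/2$.

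## 1 Introduction

What should an invariant representation remember? Once a group of transformations has been declared irrelevant, what remains of a signal is its orbit. A representation should at least take different values on different orbits. This is of little use if distant orbits receive almost the same value, since a classifier then needs very large weights to separate them. One therefore wants the distance between representations to be bounded below by a multiple of the distance between orbits or, failing that, by a low power of it.

What is known about average pooling? In *I*-theory, a signal is represented by the distributions of its inner products with randomly transformed templates. This signature is invariant and Lipschitz, and it determines the orbit when all templates are used (Anselmi et al., 2013, 2016). For finitely many templates, there are guarantees with an additive error (Anselmi et al., 2013; Mroueh et al., 2015; Raj et al., 2016) and general tools for proving injectivity (Dym and Gortler, 2022).

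Lower bounds are mostly confined to finite groups. There a histogram is a sorted list, and injective families of such lists are bi-Lipschitz (Balan and Tsoukanis, 2023). Sum pooling of multisets is not bi-Lipschitz (Amir et al., 2023), though it is lower Hölder in expectation (Davidson and Dym, 2025). For continuous groups, lower Lipschitz bounds are known for phase retrieval (Bruna et al., 2014; Cahill et al., 2016). They are also known for *max* pooling (Cahill et al., 2022) when all nonzero orbits have the same dimension (Qaddura, 2024). To our knowledge, it has remained open which groups admit stable average pooling, and what the exponent is for the others.

Why should a continuous group behave differently? Take a signal with a symmetry, and break the symmetry by a perturbation of size $s$. Cahill et al. (2024) used such perturbations to rule out differentiable bi-Lipschitz invariants. The responses to a template move up and down by amounts that average to zero. For a finite group this splits an atom of the histogram, which is visible at first order. On an orbit of dimension $k\ge1$, the histogram has a density, and the moves cancel except near the critical points of the response. That region has measure about $s^{k/2}$.

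We prove that this effect occurs, that nothing worse occurs, and that special templates can avoid it only when the action splits as a product. After some background, we state the theorems and apply them to translations of images and to rotations of point clouds.

## 2 Background material

### 2.1 Groups and orbits

Let $V=\mathbb R^d$, with closed unit ball $B$, and let $G$ be a nontrivial closed subgroup of $O(V)$. Write $\mu$ for its Haar probability measure, $\Gamma$ for its identity component and $\mathfrak g$ for its Lie algebra. The *orbit distance* is
$$d_G(x,y)=\min_{g\in G}|x-gy|.$$

The stabilizer of $x$ is $G_x$, and $V^H$ is the subspace fixed by a subgroup $H$. The *normal space* at $x$ is $\mathcal N_x=(\mathfrak gx)^\perp$. If $y$ maximizes $\langle\cdot,x\rangle$ on $\Gamma y$, then $y\in\mathcal N_x$. Hence $\mathcal N_x$ meets every $\Gamma$-orbit.

A point $x$ is *principal* if no stabilizer is strictly contained in $G_x$. Equivalently, $G_x$ acts trivially on $\mathcal N_x$ (Proposition B.0). The other points are the signals with more symmetry than a generic one. They form a closed invariant cone $\Sigma$ containing $0$. For principal $x$, the number $c=\dim\mathcal N_x$ is the dimension of $V/G$.

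The action is the *product* of the actions on orthogonal invariant subspaces $V_1,\dots,V_m$ if $V=\bigoplus_iV_i$ and
$$G(x_1+\dots+x_m)=Gx_1+\dots+Gx_m\qquad\text{for all }x_i\in V_i.$$
In this case $d_G(x,y)^2=\sum_id_G(x_i,y_i)^2$.

### 2.2 Pooled signatures

Given templates $t_1,\dots,t_K\in B$ and Lipschitz functions $\eta_1,\dots,\eta_N$, the *signature* of $x$ is
$$\Phi(x)=\Big(\int_G\eta_n(\langle gx,t_i\rangle)\,d\mu(g)\Big)_{i\le K,\ n\le N}.$$
This is a group convolution, followed by point-wise non-linearities and global average pooling.

The signature depends only on the *histograms* $P_{x,t_i}$, where $P_{x,t}$ is the law of $\langle gx,t\rangle$, or equally of $\langle x,gt\rangle$, for $g\sim\mu$. For $1\le p<\infty$, the Wasserstein distance $W_p$ between two laws on $\mathbb R$ is the $L^p(0,1)$ distance between their quantile functions. Set
$$D_p(x,y)=\max_{i\le K}W_p(P_{x,t_i},P_{y,t_i}).$$
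If the $\eta_n$ are 1-Lipschitz, then
$$\|\Phi(x)-\Phi(y)\|_\infty\le D_1(x,y)\le D_p(x,y)\le d_G(x,y).\tag{1}$$
An upper bound on $D_1$ thus applies to all Lipschitz non-linearities at once.

## 3 Main results: framework and theorems

Put
$$k=\max_{x\in\Sigma}\dim Gx,\qquad r(x)=\operatorname{dist}(x,\Sigma).$$
Our first result limits how much pooling can contract.

**Theorem 1.** Let $K\ge2c$. For almost every choice of templates, there is $a>0$ such that for all $x,y\in B$ and $1\le p<\infty$,
$$D_p(x,y)\ \ge\ a\,d_G(x,y)\big(d_G(x,y)+r(x)\big)^{k/(2p)}\ \ge\ a\,d_G(x,y)^{1+k/(2p)}.$$

*Proof:* See Appendix A.

A loss can therefore occur only near symmetric signals. The next result shows that it does occur there.

**Theorem 2.** Let $|x|<1$, $H=G_x$ and $\ell=\dim Gx\ge1$. Let $j\ge2$, and let $u,v\in\mathcal N_x$ be such that $v\notin Hu$, while all $H$-invariant polynomials of degree less than $j$ agree at $u$ and $v$. For every $K$, almost every choice of templates and every $1\le p<\infty$, as $s\downarrow0$,
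$$d_G(x+su,x+sv)\asymp s,\qquad D_p(x+su,x+sv)=O\big(s^{\min\{1+\ell/(2p),\,j\}}\big),$$
with an extra factor $\log(1/s)$ in the last bound if $j=1+\ell/(2p)$.

*Proof:* See Appendix A.

Let $\alpha_p$ be the infimum of the exponents $\alpha$ for which $D_p\ge a\,d_G^{\,\alpha}$ on $B\times B$ for some $a>0$. By (1), $\alpha_p\ge1$. At any non-principal $x$ with infinite orbit, Theorem 2 applies with $j=2$, $v=0$ and a nonzero $u\in\mathcal N_x$ orthogonal to $V^H$. This gives the following.

**Corollary 1.** For $K\ge2c$ and almost every choice of templates,
$$\min\Big\{2,\,1+\frac k{2p}\Big\}\le\alpha_p\le1+\frac k{2p}.$$
In particular $\alpha_p=1+k/(2p)$ whenever $p\ge k/2$, and $D_p$ is equivalent to $d_G$ if and only if $k=0$.

*Remark.* For $p=2$, this determines the exponent of every group of dimension at most four. For $p<k/2$ we do not determine it for every group. The first example below shows that $1+k/(2p)$ is nevertheless attained for every pair $(k,p)$.

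Templates are usually learned or designed, and special ones can do better than generic ones. If each coordinate of $\mathbb C^m$ is rotated independently, then $k=m-1$, yet the coordinate vectors give the moduli $|x_i|$, which are bi-Lipschitz. Such splittings are the only exception.

**Theorem 3.** For every compact $G$ and $1\le p<\infty$, the following are equivalent:

*(i)* there are finitely many templates and $a>0$ such that $D_p\ge a\,d_G$ on $B\times B$;

*(ii)* the action is a product of actions in each of which all non-principal orbits are finite.

*Proof:* See Appendix A.

**Corollary 2.** If these conditions hold, every connected component of every orbit is a point or a product of round spheres. For connected $G$, the following are equivalent:

*(a)* some signature is bi-Lipschitz for $d_G$ on $B$;

*(b)* some signature with the ReLU non-linearity is bi-Lipschitz for $d_G$ on $V$;

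*(c)* the action is a product of trivial actions on lines, actions that are transitive on spheres, and actions with the same orbits as multiplication by unit scalars on $\mathbb C^n$ or $\mathbb H^n$.

*Proof:* See Appendix A.

Histograms are infinite-dimensional, so one may ask how much of Theorem 1 a finite signature retains. Almost all of it can be retained.

**Theorem 4.** Let $K\ge2c$, $N>2c$ and
$$\alpha>\Big(1+\frac k2\Big)\frac N{N-2c}.$$
For almost every choice of templates, there are nondecreasing 1-Lipschitz functions $\eta_1,\dots,\eta_N$ and $a>0$ such that
$$a\,d_G(x,y)^\alpha\le\|\Phi(x)-\Phi(y)\|_\infty\le d_G(x,y)\qquad\text{for all }x,y\in B.$$

*Proof:* See Appendix A.

Let us apply these results to translations. Let $G=\mathbb T^m$ act on the real trigonometric polynomials of degree at most $L\ge2$ in each of $m$ variables. Take $x$ to be a small multiple of
$$\cos L\theta_1+\cos\theta_2+\dots+\cos\theta_m.$$
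Its stabilizer $H$ is cyclic of order $L$, whereas $\sum_i\cos\theta_i$ has trivial stabilizer. So $x$ is non-principal and $k=m$.

The signals $u=\cos\theta_1$ and $v=\cos(\theta_1-\pi/L)$ lie in $\mathcal N_x$, in different $H$-orbits. Identify the span of $\cos\theta_1$ and $\sin\theta_1$ with $\mathbb C$. An $H$-invariant monomial in $z,\bar z$ of degree less than $L$ is a power of $|z|^2$, so Theorem 2 applies with $j=L$. For $K\ge 2c$ generic templates, we obtain
$$\alpha_p=1+\frac m{2p}\qquad\text{as soon as }L\ge1+\frac m{2p}.$$
For images ($m=2$), no signature with generic templates has an exponent below $2$, and Theorem 4 achieves every exponent above $2$. Moreover, the orbit of $\cos\theta_1+\cos2\theta_1$ is a closed curve that is not a circle. By Corollary 2, no choice of templates and Lipschitz non-linearities is bi-Lipschitz.

As a second example, let $O(3)\times S_n$ act on clouds of $n\ge4$ points in $\mathbb R^3$. A spanning cloud with two equal points is non-principal, so $k=3$ and $\alpha_2=7/4$. The components of a generic orbit are diffeomorphic to $SO(3)$, which is not a product of spheres. Here too, no signature is bi-Lipschitz.

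## 4 Conclusion

Average pooling over a continuous group separates orbits with few templates, but it contracts distances near symmetric signals. The dimension of their orbits governs the rate. Among connected groups, only products of linear coordinates, norms and phase retrieval escape this contraction, and translations of images do not. These results concern a single layer before pooling. It remains to understand how much depth helps, and to find the exponent of each group when $p<k/2$.

## Appendix A. Proofs of the theorems and lemmas

Lemmas 1–5 come after the theorems and do not depend on them. We give $G$ the bi-invariant metric induced by the Frobenius norm, and write $\lambda$ for the uniform probability on $B$. The largest response and the corresponding *cap* are
$$m_t(x)=\max_{g\in G}\langle gx,t\rangle,\qquad A(x,t,\rho)=\{t'\in Gt:\langle x,t'\rangle\ge m_t(x)-\rho\}.$$

### Proof of Theorem 1

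*Step 1: every pair has a good template.* Fix $\varepsilon\in(0,1]$, and let $\theta$ be given by Lemma 2. When $\delta=d_G(x,y)>0$, let $E_{x,y}$ be the set of $t\in B$ such that
$$|m_t(x)-m_t(y)|\le2\varepsilon\delta,\quad\text{or}\quad\big(r(x)>0\text{ and }\operatorname{diam}A(x,t,\theta r(x))>\varepsilon\big).$$
By Lemmas 1 and 2, $\lambda(E_{x,y})\le C\varepsilon$.

The condition $t\in E_{x,y}$ is semialgebraic in $(x,y,t,\varepsilon,\theta)$. It depends only on the orbits of $x$ and $y$, and it is unchanged when both are multiplied by the same positive number. Fix a $c$-dimensional subspace meeting every orbit. We may then restrict $(x,y)$ to the boundary of a cube in $\mathbb R^{2c}$, which lies in finitely many affine spaces of dimension $2c-1$. By Proposition B.2, the sets $E_{x,y}$ cut out at most $C'n^{2c-1}$ subsets of any $n$ points, with $C'$ independent of $\varepsilon$ and $\theta$.

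We use double sampling, as in Haussler and Welzl (1987). Draw $t_1,\dots,t_n$ independently from $\lambda$, and let $\pi_\varepsilon$ be the probability that some $E_{x,y}$ contains $t_1,\dots,t_K$. Conditionally on $t_1,\dots,t_K$, a fixed such set misses all the other points with probability at least $(1-C\varepsilon)^n$. All $K$-element subsets are equally likely to be cut out, so
$$\binom nK\,\pi_\varepsilon\,(1-C\varepsilon)^n\le C'n^{2c-1}.$$
Taking $n=\lceil1/\varepsilon\rceil$ gives $\pi_\varepsilon=O(\varepsilon^{K-2c+1})\to0$. Hence, for almost every choice of $K$ templates, there is an $\varepsilon$ such that every $E_{x,y}$ misses one of them. Fix these templates and this $\varepsilon$.

*Step 2: a good template shifts the top of the histogram.* Let $x,y\in B$, chosen in their orbits so that $|x-y|=\delta>0$, and let $t\notin E_{x,y}$ be a template. Put
$$r=r(x),\qquad R=\delta+r\le3,\qquad\kappa=\varepsilon\theta/4.$$
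Name the two points $x_+$ and $x_-$ so that $M:=m_t(x_+)>m_t(x_-)+2\varepsilon\delta$, and set $X_\pm(g)=\langle x_\pm,gt\rangle$. We claim that, everywhere on $G$,
$$X_-\le\max\{X_+-\kappa\delta,\ M-\kappa R\}.\tag{2}$$

If $\delta\ge\theta r/4$, then $R\le5\delta/\theta$, and $X_-\le M-2\varepsilon\delta\le M-\kappa R$.

Suppose that $\delta<\theta r/4$. The cap $A=A(x,t,\theta r)$ has diameter at most $\varepsilon$. It contains both caps $A(x_\pm,t,\theta r/2)$, because replacing $x$ by $y$ changes each response by at most $\delta$. A maximizer $t_+\in Gt$ of $\langle x_+,\cdot\rangle$ lies in $A$ and satisfies $\langle x_+-x_-,t_+\rangle>2\varepsilon\delta$. Therefore $X_+-X_-\ge\varepsilon\delta$ whenever $gt\in A$. When $gt\notin A$, we have $X_-<M-\theta r/2\le M-\kappa R$. This proves (2).

*Step 3: conclusion.* Since $r(x_+)\le R$, Lemma 3 gives a constant $a_0\in(0,1]$ with
$$\mu\{X_+\ge M-\kappa R/2\}\ge a_0R^{k/2}.\tag{3}$$
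The right side of (2) is a continuous nondecreasing function of $X_+$, so (2) also holds for the quantile functions $Q_\pm$ of $X_\pm$. By (3), $Q_+\ge M-\kappa R/2$ on a set of levels of measure at least $a_0R^{k/2}$. On that set $Q_+-Q_-\ge\kappa\delta/2$. Hence
$$W_p(P_{x,t},P_{y,t})\ge\tfrac12\kappa a_0\,\delta R^{k/(2p)}.\qquad\square$$

### Proof of Theorem 2

The statement on $d_G$ follows from Lemma 5. Rescaling $s$, assume that $u,v\in B$.

By Sard's theorem, for almost every $t$ the function $\langle\cdot,t\rangle$ is a Morse function on the compact manifold $Gx$. Let $f(g)=\langle gx,t\rangle$. The map $g\mapsto gx$ is a submersion carrying $\mu$ to the normalized volume of $Gx$. So $|\nabla f(g)|$ is at least a constant times the distance from $gx$ to a finite subset of an $\ell$-dimensional manifold.

For small $s$, the analytic function $g\mapsto\langle g(x+su),t\rangle$ is nonconstant on each component of $G$, so its law has no atom. Lemma 4, with $\Omega=G$, gives
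$$W_p(P_{x+su,t},P_{x+sv,t})^p\le Cs^p\int_0^1\min\{1,s/\rho^2\}^{p(j-1)}\rho^{\ell-1}\,d\rho.$$
Split the integral at $\rho=\sqrt s$. It is $O(s^{\ell/2}+s^{p(j-1)})$, with an extra factor $\log(1/s)$ when the two exponents coincide. $\square$

### Proof of Theorem 3

Assume *(ii)*. On a factor where $G$ acts trivially, use an orthonormal basis as templates. On any other factor, use Theorem 1 with $k=0$. A template in $V_i$ sees only the component of the signal in $V_i$, so these templates together satisfy *(i)*.

Now assume *(i)*. This property passes to invariant subspaces, by projecting the templates. By induction on the dimension, it suffices to prove that if some non-principal orbit is infinite, then the action is a product of two actions on nonzero subspaces.

Let $V_0=V^\Gamma$, which is the set of points with finite orbit, and let $V_+=V_0^\perp$. Both are $G$-invariant. If $H$ is the stabilizer of a nonzero point of $V_+$, put
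$$U_H=\operatorname{span}(\Gamma V_+^H),\qquad W_H=(U_H\oplus V_0^H)^\perp,\qquad S_H=\{g\in G:gU_H=U_H\}.$$
The decomposition $V=U_H\oplus V_0^H\oplus W_H$ is invariant under $\Gamma$ and $H$. In particular $S_H\supset\Gamma H$.

Call $x\in V_+^H$ *typical for $H$* if $G_x=H$ and, for each template $t$ and each $g\in G$,
$$g^{-1}t\perp\Gamma x\quad\Longrightarrow\quad g^{-1}t\perp U_H.$$
This implication depends only on the component of $g$, so it excludes finitely many proper subspaces of $V_+^H$. The points with stabilizer exactly $H$ form an open subset of $V_+^H$ (Proposition B.0). Typical points are therefore dense among them.

*Step 1: a test.* Let $x$ be typical for $H$, and let $\Pi$ be the orthogonal projection onto $U_H^\perp$. We claim that
$$u,v\in\mathcal N_x\cap(V^H)^\perp\ \text{ and }\ \Pi v\in S_H\Pi u\quad\Longrightarrow\quad v\in Hu.\tag{4}$$
By scaling, assume that $|x|,|u|,|v|\le1/2$. For a template $t$, let $\Omega=\{g:g^{-1}t\not\perp U_H\}$. It is a union of components of $G$, and $\Omega S_H=\Omega$.

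On $G\setminus\Omega$, we have $\langle g(x+su),t\rangle=s\langle g\Pi u,t\rangle$. By right invariance under $S_H$, this function has the same law there as the corresponding one for $v$.

On each component of $\Omega$, the analytic function $f(g)=\langle gx,t\rangle$ has mean zero, because $x\in V_+$. It is not identically zero, because $x$ is typical. Thus $\nabla f\ne0$ almost everywhere on $\Omega$, and the law of $\langle g(x+su),t\rangle$ on $\Omega$ has no atom for small $s$. Since $u,v\perp V^H$, Lemma 4 applies with $j=2$. By dominated convergence, the two laws on $\Omega$ are at distance $o(s)$.

Coupling the two parts separately gives $D_p(x+su,x+sv)=o(s)$. Now *(i)* and Lemma 5 give $v\in Hu$.

*Step 2: the action of $S_H$ splits.* By (4) with $v=0$, the $H$-invariant space $\mathcal N_x\cap U_H$ contains no nonzero vector orthogonal to $V^H$. It also meets every $\Gamma$-orbit in $U_H$. Hence
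$$\mathcal N_x\cap U_H\subset V^H,\qquad U_H=\Gamma V_+^H.\tag{5}$$

Let $g\in S_H$. By (5), $gx\in\gamma V^H$ for some $\gamma\in\Gamma$. Thus $gHg^{-1}\supset\gamma H\gamma^{-1}$, and these conjugate compact groups are equal. It follows that $gV_0^H=\gamma V_0^H=V_0^H$, so $S_H$ preserves $W_H$.

The space $W_H$ is orthogonal to $U_H\supset\mathfrak gx$ and to $V^H$. So (4) gives $S_Hu=Hu$ for all $u\in W_H$. For $w\in V^H$, we deduce that $S_H(w+u)\supset w+S_Hu$. Since $U_H\oplus V_0^H=\Gamma V^H$, this yields
$$S_H(w+u)=S_Hw+S_Hu\qquad(w\in U_H\oplus V_0^H,\ u\in W_H).\tag{6}$$
Taking connected components gives the same identity for $\Gamma$. For $w\in U_H$, the barycenter of $\Gamma w$ is zero, and so
$$w,u\in\operatorname{span}\Gamma(w+u)\qquad(w\in U_H,\ u\in W_H).\tag{7}$$

*Step 3: a choice of $H$ for which $S_H=G$.* Project a non-principal point with infinite orbit onto $V_+$. The result is nonzero and its stabilizer is no smaller, so it is non-principal. Among the stabilizers of nonzero non-principal points of $V_+$, choose $H$ with $\dim U_H$ minimal. Write $U,W,S$ for $U_H,W_H,S_H$, and let $x$ be typical for $H$.

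We first show that $gU\subset W$ whenever $g\notin S$. By (5), the stabilizer of any nonzero $z\in U$ contains a $\Gamma$-conjugate of $H$. So $z$ is non-principal and $U_{G_z}\subset U$, with equality by minimality. If also $g^{-1}z\in U$, the same reasoning gives $g^{-1}U_{G_z}=U$, hence $g\in S$. Thus $gU\cap U=\{0\}$ for $g\notin S$. But $gU$ is a $\Gamma$-invariant subspace of $V_+\subset U\oplus W$, so (7) gives $gU\subset W$.

Suppose that some $g\notin S$ exists, and let $q\ge2$ be the least positive integer with $g^q\in S$. Put
$$u=gx+\dots+g^{q-1}x\in W,\qquad z=x+u\in V_+.$$
Then $gz=g^qx+u\in Sz$ by (6). So $g'g\in G_z$ for some $g'\in S$.

Choose $z'$ typical for $G_z$ and so close to $z$ that its projection $w$ onto $U$ is nonzero. By (7), $w\in\operatorname{span}\Gamma z'\subset U_{G_z}$. Also $w\in\mathcal N_{z'}$, since $\langle w,\xi z'\rangle=\langle w,\xi w\rangle=0$ for $\xi\in\mathfrak g$. By (5) applied to $G_z$, we have $g'gw=w$. But $g'gU\subset g'W=W$, a contradiction. Hence $S=G$.

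By (6), the action is the product of those on $U\oplus V_0^H\neq\{0\}$ and on $W$. Finally,
$$\mathcal N_x=(\mathcal N_x\cap U)\oplus V_0^H\oplus W,$$
and $H$ fixes the first two summands. Since $x$ is non-principal, $W\ne\{0\}$. $\square$

### Proof of Corollary 2

Assume *(ii)* of Theorem 3. Taking components of orbits, the action of $\Gamma$ is a product over the same factors. In each factor, split the $\Gamma$-fixed subspace into lines, and let $Y$ be its orthogonal complement.

A nonzero point of $Y$ has infinite orbit, so its stabilizer acts trivially on its normal space in the factor. It is therefore principal for $\Gamma$ acting on $Y$. By Proposition B.1, the action of $\Gamma$ has the form *(c)*. This proves the first assertion and, with (1), the implication *(a)*$\Rightarrow$*(c)*.

Clearly *(b)* implies *(a)*. To deduce *(b)* from *(c)*, treat each factor separately, noting that $gx$ is uniformly distributed on $Gx$. On a line, use two opposite templates. If the orbits are spheres, the pooled ReLU is a positive multiple of $|t||x|$.

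On $\mathbb C^n$ or $\mathbb H^n$, the pooled ReLU is a positive multiple of $|t^*x|$, and a standard phase retrieval argument applies. Choose templates such that the matrices $t_it_i^*$ span the Hermitian matrices. Then
$$(|x|+|y|)\max_i\big||t_i^*x|-|t_i^*y|\big|\ \ge\ \max_i|t_i^*(xx^*-yy^*)t_i|\ \ge\ a\|xx^*-yy^*\|_F.$$
Since $d_G(x,y)^2=|x|^2+|y|^2-2|x^*y|$, we also have
$$\|xx^*-yy^*\|_F^2=|x|^4+|y|^4-2|x^*y|^2\ge\tfrac14(|x|+|y|)^2d_G(x,y)^2.\qquad\square$$

### Proof of Theorem 4

We draw the non-linearities at random and use a covering argument in the manner of Hunt and Kaloshin (1999). Let $\eta_1,\dots,\eta_N$ be independent copies of the function $\eta$ with $\eta(0)=0$ and
$$\eta'(b)=\sum_{j\ge1}\frac{\xi_{j,\lfloor2^jb\rfloor}}{2j^2},$$
where the $\xi_{j,m}$ are independent and uniform on $[0,1]$. Then $0\le\eta'\le1$.

Fix $x,y\in B$ with $\delta=d_G(x,y)>0$, and keep the notation of the proof of Theorem 1. Let $F_\pm$ be the distribution functions of $X_\pm$. Choose $j$ with $\kappa R/8<2^{-j}\le\kappa R/4$, and $b\in2^{-j}\mathbb Z$ in the interval $[M-\kappa R,\,M-3\kappa R/4]$. By (2),
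$$(X_+-b)_+-(X_--b)_+\ge\min\{\kappa\delta,(X_+-b)_+\}.$$
Taking expectations and using (3),
$$\int_b^\infty(F_--F_+)\ge\tfrac14\kappa a_0\,\delta^{1+k/2}.$$
The integrand vanishes above $M$. So one of eight consecutive dyadic intervals of length $2^{-j}$ carries at least an eighth of this integral.

Now $\int\eta(X_+)\,d\mu-\int\eta(X_-)\,d\mu=\int\eta'(F_--F_+)$. Condition on all the coefficients except the one attached to that interval. This difference is then uniform on an interval of length at least $\kappa a_0\delta^{1+k/2}/(64j^2)$. As $j=O(\log(4/\delta))$, for every $\tau>0$,
$$\Pr\big(\|\Phi(x)-\Phi(y)\|_\infty\le3\tau\big)\le\big(C\tau\,\delta^{-1-k/2}\log^2(4/\delta)\big)^N.$$

Let $\tau_l=2^{-l\alpha}$. A $c$-dimensional subspace meets every orbit, so $B$ has a $\tau_l$-net for $d_G$ with $O(\tau_l^{-c})$ points. The probability that two net points at distance at least $2^{-l-1}$ have signatures within $3\tau_l$ is
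$$O\big(l^{2N}\,2^{-l[\alpha(N-2c)-N(1+k/2)]}\big),$$
which is summable in $l$. Almost surely, there is an $l_0$ such that for all $l\ge l_0$ this event does not occur and $2\tau_l\le2^{-l-1}$.

By (1), for $l\ge l_0$, any $x,y\in B$ with $d_G(x,y)\ge2^{-l}$ then satisfy $\|\Phi(x)-\Phi(y)\|_\infty\ge\tau_l$. Taking the least such $l$ gives the lower bound. The upper bound is (1). $\square$

### Lemmas

The first lemma quantifies the gradient argument that Mixon and Qaddura (2022, Theorem 5) use for injectivity.

**Lemma 1.** There is $C=C(G)$ such that, whenever $\delta=d_G(x,y)>0$ and $\varepsilon>0$,
$$\lambda\{t:|m_t(x)-m_t(y)|\le\varepsilon\delta\}\le C\varepsilon.$$

*Proof:* The convex function $t\mapsto m_t(x)$ is differentiable almost everywhere. Where it is, its gradient is the unique maximizer of $\langle\cdot,t\rangle$ on $Gx$. So $\varphi(t)=m_t(x)-m_t(y)$ satisfies $\sum_i|\partial_i\varphi|\ge|\nabla\varphi|\ge\delta$ almost everywhere.

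By Proposition B.2, the restriction of $\varphi$ to any line has at most $C_0=C_0(G)$ intervals of monotonicity. Along a line parallel to the $i$-th axis, the integral of $|\partial_i\varphi|$ over $\{|\varphi|\le\varepsilon\delta\}$ is therefore at most $2C_0\varepsilon\delta$. Integrate over the lines that meet $B$, sum over $i$, and divide by $\delta$. $\square$

**Lemma 2.** For each $\varepsilon>0$ there is $\theta\in(0,1]$ such that, for all principal $x$,
$$\lambda\{t:\operatorname{diam}A(x,t,\theta r(x))>\varepsilon\}\le\varepsilon.$$

*Proof:* We prove the following claim for every orthogonal representation of a compact Lie group, with $r=\infty$ if the action is trivial.

*Claim.* Let $x_n$ be principal, and let $\rho_n\ge0$ satisfy $\rho_n/r(x_n)\to0$. After passing to a subsequence and moving each $x_n$ in its orbit, there is $Z\subset V$ such that:

1. for almost every $t$, the set $Z\cap Gt$ has at most one point;
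2. $Z$ contains every cluster point of every bounded sequence $(t_n)$ satisfying $\langle x_n,t_n\rangle\ge\langle x_n,gt_n\rangle-\rho_n$ for all $g\in G$.

The claim implies that $\operatorname{diam}A(x_n,t,\rho_n)\to0$ for almost every $t$ along the subsequence. If the lemma failed at $x_n$ for $\theta=1/n$, this would contradict dominated convergence.

We use induction over closed subgroups, which satisfy the descending chain condition. For a trivial action, take $Z=V$. Otherwise $V^G\subset\Sigma$, so the projection $w_n$ of $x_n$ onto $(V^G)^\perp$ satisfies $|w_n|\ge r(x_n)>0$. Pass to a subsequence with $w_n/|w_n|\to e$, and put $H=G_e\subsetneq G$ and $\mathcal N=\mathcal N_e$. Move $x_n$ in its orbit so as to maximize $\langle x_n,e\rangle$. Then $x_n\in\mathcal N$, and still $w_n/|w_n|\to e$.

If $z\in\mathcal N$ is non-principal for $H$ acting on $\mathcal N$, then $H_{z'}\subsetneq H_z\subset G_z$ for some $z'\in\mathcal N$. Since $H_{z'}=G_{e+sz'}$ for small $s>0$, we get $z\in\Sigma$. So the hypotheses of the claim hold for $H$ acting on $\mathcal N$, and induction gives a set $Z'\subset\mathcal N$. Moving $x_n$ by elements of $H$ preserves the convergence to $e$. Define
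$$Z=\{t'\in Z':\langle e,t'\rangle=m_{t'}(e)\}.$$

For property 2, let $t'$ be a cluster point of $(t_n)$. Dividing the inequality by $|w_n|$ and passing to the limit gives $\langle e,t'\rangle=m_{t'}(e)$. In particular $t'\in\mathcal N$. The projections of the $t_n$ onto $\mathcal N$ satisfy the inequality for $H$ and also cluster at $t'$, so $t'\in Z'$.

For property 1, note that for almost every $t$ the function $\langle\cdot,t\rangle$ has a unique maximizer on $Ge$. The maximizers of $\langle e,\cdot\rangle$ on $Gt$ then form a single $H$-orbit. Let $E\subset\mathcal N$ be the set of points whose $H$-orbit meets $Z'$ more than once. It is null and $H$-invariant. Hence $GE$ is the image of a null subset of the normal bundle of $Ge$ under a smooth map. That bundle has dimension $\dim V$, so $GE$ is null. For the remaining $t$, the set $Z\cap Gt$ has at most one point. $\square$

**Lemma 3.** For each $\kappa>0$ there is $a>0$ such that, for $x,t\in B$ and $0<R\le3$ with $r(x)\le R$,
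$$\mu\{g:\langle gx,t\rangle\ge m_t(x)-\kappa R\}\ge aR^{k/2}.$$

*Proof:* Moving $t$ in its orbit, assume that the function $\Delta(g)=m_t(x)-\langle gx,t\rangle$ vanishes at the identity. It is nonnegative and has uniformly bounded second derivatives. So $|\nabla\Delta|^2\le C\Delta$, and $\sqrt\Delta$ is uniformly Lipschitz.

Choose $z\in\Sigma$ with $|x-z|\le R$. The Lie algebra $\mathfrak h$ of $G_z$ has codimension at most $k$. For $\zeta\in\mathfrak h$, we have $\Delta(e^\zeta)\le|(e^\zeta-I)(x-z)|\le|\zeta|R$. Thus, for $\xi\in\mathfrak h^\perp$,
$$\sqrt{\Delta(e^{\zeta+\xi})}\le\sqrt{|\zeta|R}+C|\xi|.$$
For a small $b=b(G,\kappa)$, it follows that $\Delta(e^{\zeta+\xi})\le\kappa R$ whenever $|\zeta|\le b$ and $|\xi|\le b\sqrt R$. The exponential map is bi-Lipschitz near $0$, so these elements have measure at least $aR^{k/2}$. $\square$

**Lemma 4.** Let $x,t,u,v\in B$, $H=G_x$ and $j\ge2$. Suppose that all $H$-invariant polynomials of degree less than $j$ agree at $u$ and $v$. Let $\Omega$ be a nonempty union of components of $G$ with $\Omega H=\Omega$, and let $\nu$ be the normalized restriction of $\mu$ to $\Omega$. Write $f_w(g)=\langle g(x+w),t\rangle$, $f=f_0$ and $P_w=(f_w)_*\nu$. If $0<s\le1$ and $P_{su}$ has no atom, then
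$$W_p(P_{su},P_{sv})\le Cs\,\big\|\min\{1,s/|\nabla f|^2\}^{j-1}\big\|_{L^p(\nu)},$$
where $C$ depends only on $G$, $j$ and $p$.

*Proof:* Denote the norm on the right by $J$. Put $l_w(g)=\langle gw,t\rangle$. Its derivatives of any fixed order are $O(|w|)$. For a large constant $\Lambda=\Lambda(G)\ge1$, consider the subsets of $\Omega$
$$O=\{|\nabla f|^2\ge\Lambda s\},\qquad O'=\{|\nabla f|^2>\Lambda s/4\}.$$
For $|w|\le s$, we have $|\nabla f_w-\nabla f|\le|\nabla f|/2$ on $O'$. There the vector field $Y_w=\nabla f_w/|\nabla f_w|^2$ satisfies $Y_wf_w=1$, and its derivatives of order $n$ are $O(|\nabla f|^{-1-n})$.

*Step 1: comparison of the laws.* We show that for $|w|,|w'|\le s$,
$$(f_w)_*(\mathbf 1_O\,\nu)\le2P_{w'}.\tag{8}$$
Following Moser's method, put $w_\tau=w+\tau(w'-w)$, and let $\Theta_\tau$ be the flow of $-l_{w'-w}Y_{w_\tau}$ for $0\le\tau\le1$. On $O'$, this field has norm $O(\sqrt{s/\Lambda})$ and divergence $O(1/\Lambda)$.

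The function $|\nabla f|$ is uniformly Lipschitz. So for large $\Lambda$, trajectories starting in $O$ stay in $O'$, and $\Theta_1$ has Jacobian at least $1/2$ on $O$. Since $f_{w_\tau}\circ\Theta_\tau$ does not depend on $\tau$, we have $f_{w'}\circ\Theta_1=f_w$ on $O$. A change of variables gives (8).

*Step 2: cancellation.* Let $\psi:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. The cutoff $\chi=\psi(|\nabla f|^2/(\Lambda s))$ is supported in $O$, and its derivatives of order $n$ are $O(|\nabla f|^{-n})$. Like $f$, it is invariant under right multiplication by $H$.

For smooth $\phi:\mathbb R\to\mathbb R$, Taylor's formula gives
$$\int\chi\,\phi(f_{su})\,d\nu=\sum_{i<j}\frac{s^i}{i!}\int\chi\,\phi^{(i)}(f)\,l_u^i\,d\nu+\int_0^s\frac{(s-\sigma)^{j-1}}{(j-1)!}\int\chi\,l_u^j\,\phi^{(j)}(f_{\sigma u})\,d\nu\,d\sigma.$$
By right invariance of $\nu$ under $H$, the sum is an $H$-invariant polynomial in $u$ of degree less than $j$. It is therefore unchanged when $u$ is replaced by $v$.

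In the remainder, use $\phi^{(i+1)}(f_w)=Y_w[\phi^{(i)}(f_w)]$ and integrate by parts $j-1$ times. Each integration replaces an amplitude $\beta$ by $-\operatorname{div}(\beta Y_w)$, which multiplies the bounds on $\beta$ and its derivatives by $O(|\nabla f|^{-2})$. So the inner integral has absolute value at most
$$C\int_O|\nabla f|^{-2(j-1)}\,|\phi'(f_{\sigma u})|\,d\nu,$$
and likewise for $v$.

Put $P=P_{su}$ and $\tilde P=(f_{su})_*((1-\chi)\nu)+(f_{sv})_*(\chi\nu)$. Let $p'$ be the exponent conjugate to $p$. Hölder's inequality and (8) yield
$$\Big|\int\phi\,d(\tilde P-P)\Big|\le CsJ\,\|\phi'\|_{L^{p'}(P)}.\tag{9}$$

*Step 3: transport.* Inequality (9) implies that $W_p(P,\tilde P)\le pCsJ$. This is a known comparison (Peyre, 2018; Ledoux, 2017), whose proof on the line is short. For $p=1$ it is Kantorovich duality.

For $p>1$, (9) extends to primitives of locally bounded Borel functions, by density of smooth functions in $L^{p'}(P+db)$ on a compact interval containing both supports. Let $T$ be a bounded nondecreasing map with $T_*P=\tilde P$, and take
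$$\phi'(b)=|T(b)-b|^{p-1}\operatorname{sign}(T(b)-b).$$
Monotonicity of $T$ gives $\phi(T(b))-\phi(b)\ge|T(b)-b|^p/p$. Hence $W_p(P,\tilde P)^p/p\le CsJ\,W_p(P,\tilde P)^{p-1}$, as required.

Finally, coupling through $g$ gives $W_p(\tilde P,P_{sv})\le2s\,\nu\{\chi<1\}^{1/p}$. This is at most $CsJ$, because $s/|\nabla f|^2\ge1/(2\Lambda)$ wherever $\chi<1$. The triangle inequality concludes the proof. $\square$

**Lemma 5.** If $u,v\in\mathcal N_x$ and $v\notin G_xu$, then $d_G(x+su,x+sv)\asymp s$ as $s\downarrow0$.

*Proof:* The upper bound is clear. Suppose that $g_s(x+su)-(x+sv)=o(s)$ along a sequence $s\to0$. Along a subsequence, $g_s\to h\in G_x$.

Near $Gx$, subtracting from a point its nearest point on $Gx$ is a Lipschitz map. It sends $g_s(x+su)$ to $sg_su$, and $x+sv$ to $sv$. Thus $g_su\to v$, and $v=hu$, a contradiction. $\square$

## Appendix B. Supplementary material

The first two propositions are from Bredon (1972). Proposition B.0 collects the slice theorem, the principal orbit theorem and standard facts on compact Lie groups. Proposition B.1 is the linear case of his Theorem IV.6.2.

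**Proposition B.0.** Let a compact Lie group $G$ act orthogonally on $V$, and let $x\in V$ and $H=G_x$.

*(i)* The orbit $Gx$ is a compact submanifold. Near it, the nearest-point projection is smooth and equivariant, and sends $x+w$ to $x$ for small $w\in\mathcal N_x$. For such $w$, one has $G_{x+w}=H_w$. The stabilizer of any point near $x$ is conjugate to a subgroup of $H$.

*(ii)* The point $x$ is principal if and only if $H$ acts trivially on $\mathcal N_x$. Principal points form an open dense set, and their stabilizers are conjugate.

*(iii)* Every strictly decreasing chain of closed subgroups is finite, and no closed subgroup is conjugate to a proper subgroup of itself.

**Proposition B.1.** Let a nontrivial connected closed subgroup of $O(Y)$ have conjugate stabilizers at all points of the unit sphere. Then it is either transitive on the sphere, or isomorphic to $S^1$ or $S^3$ and acts freely on it.

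In the free case, all weights of a maximal torus are $\pm1$. The action is therefore orthogonally equivalent to multiplication by unit scalars on $\mathbb C^n$ or $\mathbb H^n$.

For the last proposition, see Bochnak et al. (1998), Mixon and Qaddura (2022, Proposition 10) for the first assertion of *(i)*, and Pollack and Roy (1993) for *(iii)*.

**Proposition B.2.**

*(i)* Closed subgroups of $O(d)$ are real algebraic sets. Sets defined from semialgebraic sets by first-order formulas are semialgebraic.

*(ii)* For a semialgebraic family of continuous functions on $\mathbb R$, there is $C_0$ such that each member is monotone on each of at most $C_0$ intervals covering $\mathbb R$.

*(iii)* For a semialgebraic set $\mathcal E\subset\mathbb R^q\times\mathbb R^m$, there is $C$ such that for any $z_1,\dots,z_n\in\mathbb R^m$, the set $\{i:(\omega,z_i)\in\mathcal E\}$ takes at most $Cn^q$ values as $\omega$ ranges over $\mathbb R^q$.
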